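# Estimating sparse networks with node weights: minima, products and sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with hubs are often estimated by a graphical lasso in which every node receives a score and the penalty on a pair of nodes is built from their two scores. The minimum, the product and the sum of the scores have all been proposed. We ask which networks each rule can recover when the scores are chosen as well as possible, and we find three different answers. Among classes of graphs closed under deleting nodes, the largest on which recovery is always possible consists of the trivially perfect graphs for the minimum and of the block graphs for the sum. For the product it consists of graphs that we call hub hierarchies, which have five forbidden induced subgraphs. On these classes, with bounded cliques and diameter, false edges are avoided with a sample size logarithmic in the dimension, whatever the degrees. For product weights on a tree we obtain a sharp spectral threshold. We also show that the row-sum weights of the hubs weighted graphical lasso can raise the required sample size from logarithmic to cubic in the dimension.

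## 1. Introduction

Gaussian graphical models describe conditional independence among $p$ variables through the zeros of a precision matrix. The graphical lasso (`glasso`) [9] is the standard tool for fitting them. It selects the correct graph only under an irrepresentability condition, which can fail on very small graphs, including stars [15, 17].

Several weighted versions have been designed for networks with highly connected nodes, or hubs. The hubs weighted graphical lasso (`hw.glasso`) of McGillivray, Khalili and Stephens [14] starts from an initial estimate $\widetilde\Theta=(\tilde\theta_{ij})$ and uses the weights

$$w_{ij}=\frac{\lambda}{|\tilde\theta_{ij}|^{\gamma_1}(\tilde\mu_i\tilde\mu_j)^{\gamma_2}},\qquad \tilde\mu_i=\sum_{k\ne i}|\tilde\theta_{ik}|. \tag{1}$$

Its theory assumes $\gamma_1>0$, so that the weights contain the pairwise factor of the adaptive graphical lasso [7]. Yet [14] also reports a simulation in which $\gamma_1=0$ performs comparably, and proposes a two-step method whose penalty depends only on whether a pair contains a hub. The scale-free method of Liu and Ihler [13] also uses only node information, but it adds the two node terms. This raises two questions. What can $p$ node scores achieve without pairwise information? Does it matter how they are combined?

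In this paper, we answer both questions for the power means $M_q$, $-\infty\le q\le1$, which include the three rules above. We determine the largest class of graphs, closed under deleting nodes, on which suitable scores always give consistent estimation and selection. The class depends only on the sign of $q$. Products handle two adjacent hubs with shared neighbours, but can fail on a path with five nodes. Sums handle every tree, but can fail when two hubs share two neighbours. These failures hold for arbitrary data-dependent scores.

The closest earlier work concerns rescaling, since product weights amount to changing the units of the variables. The dependence of `glasso` on units, and its effect on hubs, is discussed in [4, 5]. Bogdan et al. [3] derive an irrepresentability condition for a non-convex penalty on partial correlations and verify it for a homogeneous star. Kelner et al. [11] show that rescaling can repair the prediction error of the lasso in regression. Fattahi and Sojoudi [8] solve `glasso` in closed form on forests. To our knowledge, the graphs on which rescaling or node weighting can repair selection have not been characterized before.

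Section 2 fixes notation and Section 3 introduces the penalties and graph classes. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2. Problem Setup

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $N(0,\Sigma_0)$ vectors in $\mathbb R^p$. We work with standardized data, so a *model* is a positive definite correlation matrix $\Sigma_0=(\sigma_{ij})$. Its inverse is $\Theta_0=(\theta_{ij})$, and its graph $G$ has an edge $ij$ exactly when $\theta_{ij}\neq0$. The letter $e$ denotes an edge of $G$ and $f$ a non-edge. A positive definite matrix is *Markov* with respect to $G$ if its inverse vanishes on the non-edges. We write $\phi_{\min}$ and $\phi_{\max}$ for extreme eigenvalues.

Let $S_n=n^{-1}\sum_i\mathbf X_i\mathbf X_i^\top$, and let $R_n=(r_{ij})$ be the associated correlation matrix. For positive symmetric weights, define

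$$\widehat\Theta_n=\operatorname*{arg\,max}_{\Theta\succ0}\Big\{\log\det\Theta-\operatorname{tr}(R_n\Theta)-\sum_{i\ne j}w_{ij}|\Theta_{ij}|\Big\}. \tag{2}$$

The maximizer exists and is unique. With $\widehat\Theta_n^{-1}=(\hat\sigma_{ij})$, it is characterized by

$$\hat\sigma_{ii}=1,\qquad |\hat\sigma_{ij}-r_{ij}|\le w_{ij},\qquad \hat\sigma_{ij}-r_{ij}=w_{ij}\operatorname{sign}\hat\theta_{ij}\ \text{ if }\hat\theta_{ij}\neq0. \tag{3}$$

Let $\widehat G_n$ be its graph. For fixed $p$, a sequence of possibly random weights *recovers* the model if $\widehat\Theta_n\to\Theta_0$ in probability and $P(\widehat G_n=G)\to1$.

## 3. Node Weighted Graphical Lasso

Given positive scores $a_1,\dots,a_p$, we use (2) with

$$w_{ij}=\lambda M_q(a_i,a_j),\qquad M_q(x,y)=\Big(\frac{x^q+y^q}{2}\Big)^{1/q},\qquad -\infty\le q\le 1, \tag{4}$$

where $M_0(x,y)=\sqrt{xy}$ and $M_{-\infty}(x,y)=\min(x,y)$. Three cases are in use.

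- For $q=-\infty$, giving hubs the score $\lambda_1$ and other nodes the score $\lambda_2\ge\lambda_1$ yields the two-step method of [14].
- For $q=0$, the scores $a_i=\tilde\mu_i^{-2\gamma_2}$ yield (1) with $\gamma_1=0$.
- For $q=1$, the scores $a_i=(\tilde\mu_i+\epsilon_i)^{-1}$ yield the off-diagonal weights of [13].

A *hub hierarchy* is a graph built from the graph with no nodes by repeating the following operations.

- **(U)** Take the disjoint union of two hub hierarchies.
- **(H)** Take a new non-empty clique $K$ and disjoint, possibly empty, hub hierarchies $G_*$ and $G_k$, $k\in K$. Join every node of $G_*$ to all of $K$, and every node of $G_k$ to $k$.

The graphs obtained with $|K|=1$ throughout are the *trivially perfect* graphs. A *block graph* is a graph whose blocks (2-connected components) are cliques.

Let $P_k$ and $C_k$ be the path and the cycle on $k$ nodes. The *diamond* is a clique on four nodes with one edge removed. The *kite* is a diamond with a leaf attached to a node of degree two. The *sun* is a triangle with three further nodes, each joined to the two ends of a different side. We define classes $\mathcal G_q$ and lists $\mathcal F_q$ as follows.

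| Exponent | Class $\mathcal G_q$ | List $\mathcal F_q$ |
|---|---|---|
| $-\infty\le q<0$ | trivially perfect graphs | $P_4$, $C_4$ |
| $q=0$ | hub hierarchies | $P_5$, $C_4$, $C_5$, kite, sun |
| $0<q\le1$ | block graphs | diamond, $C_k$ for all $k\ge4$ |

Each class has explicit scores. For $q\le0$, fix a construction of $G$. The *ancestors* $A(i)$ of a node $i$ are the nodes joined to it after the step that created it, and its level is $\ell(i)=|A(i)|$. For $q>0$, choose a root in each component and let $\ell(i)$ be the distance from $i$ to its root. For $B>1$, put

$$a_i=\omega_iB^{\ell(i)},\qquad \omega_i=\begin{cases}\operatorname{Var}(X_i\mid X_{A(i)}),&q=0,\\ 1,&q\ne0.\end{cases} \tag{5}$$

## 4. Theoretical Properties

We first show that the scores (5) succeed, under two conditions.

*Condition 1:* Every clique of $G$ has at most $h$ nodes, and every component has diameter at most $h$.

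*Condition 2:* For every clique $K$, we have $\phi_{\min}\{(\Sigma_0)_{KK}\}\ge\tau>0$.

These conditions allow hubs of any degree. By comparison, the conditions of [14] bound the degrees. If $\phi_{\max}(\Theta_0)\le\tau_2$ and $\min_e|\theta_e|\ge\tau_3$, then a node of degree $d$ has $d\tau_3^2\le(\Theta_0^2)_{ii}\le\tau_2^2$.

Let $d_{ij}$ be the number of common neighbours of $i$ and $j$, so that $d_{ii}$ is the degree of $i$.

**Theorem 1 (Consistency and sparsistency).** *Let $G\in\mathcal G_q$, and assume Conditions 1 and 2. There is $B_0=B_0(q,h,\tau)$ such that, for every $B\ge B_0$, the scores (5) have the following property, with constants $c,C>0$ depending only on $(q,h,\tau,B)$. If $0<\lambda\le c$, then with probability at least $1-Cp^2e^{-cn\lambda^2}$,*

$$\widehat G_n\subseteq G\qquad\text{and}\qquad|\hat\theta_{ij}-\theta_{ij}|\le C(1+d_{ij})\lambda\quad\text{for all }i,j.$$

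*This holds simultaneously for all weights whose ratios to those in (4) lie in $[1-c,1+c]$.*

Taking $\lambda$ to be a large multiple of $\sqrt{(\log p)/n}$, a sample of order $\log p$ excludes all false edges. Every edge larger than the error bound is selected. The general theorem of [17] assumes irrepresentability and needs a sample of order $d^2\log p$, where $d$ is the maximum degree.

Our main result shows that the classes cannot be enlarged.

**Theorem 2 (Characterization).** *Let $-\infty\le q\le1$. For a graph $G$, the following are equivalent.*

*(a) $G\in\mathcal G_q$.*

*(b) $G$ has no induced subgraph in $\mathcal F_q$.*

*(c) There is a continuous map $a$ from positive definite correlation matrices to $(0,\infty)^p$ such that every model with graph $G$ is recovered by (4) with scores $a(R_n)$ and some sequence $\lambda_n$.*

*(d) Every model whose graph is an induced subgraph of $G$ is recovered by (4) with some sequence of scores and tuning parameters, which may depend in any way on the data and on the model.*

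The map in (c) may depend on $G$. Thus, outside $\mathcal G_q$, no continuous rule works for all parameter values, even when it is told the true graph.

For product weights on a tree we can treat each model separately. Let $G$ be a tree with at least three nodes, and write the weights as $w_{ij}=\lambda/(b_ib_j)$. Define

$$\kappa(b)=\max_{i-j-k}\frac{|\sigma_{ij}|b_i+|\sigma_{jk}|b_k}{b_j},\qquad \kappa_*=\max_P\phi_{\max}(T_P).$$

The first maximum is over paths with three nodes. The second is over paths $P$ that contain no leaf of $G$, including single nodes, and $T_P$ is the adjacency matrix of $P$ with entries $|\sigma_e|$.

**Theorem 3 (Product weights on trees).**

*(a) Let $w_{ij}=\lambda_n/(\hat b_i\hat b_j)$, where $\hat b\to b\in(0,\infty)^p$ in probability. If $\kappa(b)<1$, the model is recovered whenever $\lambda_n\to0$ and $n\lambda_n^2\to\infty$. If $\kappa(b)>1$, no sequence $\lambda_n$ recovers it.*

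*(b) We have $\inf_b\kappa(b)=\kappa_*$. If $\kappa_*<1$, some fixed scores recover the model. If $\kappa_*>1$, no sequence of product weights does, however it depends on the data.*

We finally turn to the full weights (1). A *spider* is a tree with a hub $0$ and $d$ legs $0-j-k$, so that $p=2d+1$. We write $x\ll y$ for $x/y\to0$.

**Proposition 1.** *Consider a spider whose edge correlations all equal a fixed $\rho\in(0,1/2)$. Use (1) with $\widetilde\Theta=R_n^{-1}$, no initial estimate being needed in (a). Let $\mathcal E$ be the event that $\widehat G_n=G$ for some $\lambda>0$, and let $p\to\infty$.*

*(a) For `glasso` ($\gamma_1=\gamma_2=0$), $P(\mathcal E)\to1$ if $n\gg\log p$.*

*(b) For the adaptive graphical lasso ($\gamma_1=1$, $\gamma_2=0$), $P(\mathcal E)\to1$ if $n\gg p\log p$.*

*(c) For `hw.glasso` ($\gamma_1=\gamma_2=1$), $P(\mathcal E)\to1$ if $n\gg p^3\log p$, but $P(\mathcal E)\to0$ if $p\log p\ll n\ll p^3$.*

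The hub factor discounts every pair that contains the hub, including its non-edges. Part (c) measures how many observations the adaptive factor needs to undo that discount.

**Remark 1.** The inverse sample matrix is one of the initial estimates considered in [14], and $\gamma_1=\gamma_2=1$ is the choice used there. Part (c) does not cover sparse initial estimates, whose zeros receive infinite weights. It does not contradict the theorems of [14], because the spider has unbounded degree.

## 5. Examples

The following examples are exact consequences of the results above.

**Two hubs.** Take two adjacent hubs and attach each remaining node to one or both of them. This graph is always a hub hierarchy. It is not a block graph if two nodes are shared, and it is not trivially perfect if each hub has a private neighbour. Two non-adjacent hubs with two shared nodes induce $C_4$, which belongs to none of the classes.

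**Stars.** Let $\gamma_1=0$ and let the initial estimate be consistent. The limiting scores are $b_i=\mu_i^{\gamma_2}$, where $\mu_i=\sum_{k\ne i}|\theta_{ik}|$. The row sum of the centre is the total of the row sums of the leaves. Hence $\kappa(b)<1$ for every star if $\gamma_2\ge1$. For $P_3$ with both correlations equal to $\rho>0$, we get $\kappa(b)=2^{1-\gamma_2}\rho$. Thus $\gamma_2=1$ is the smallest exponent that recovers all stars.

**Deep trees.** Let a tree have diameter $D\ge2$ and all edge correlations equal to $\rho>0$. Its longest path without leaves has $D-1$ nodes, so

$$\kappa_*=2\rho\cos(\pi/D).$$

The threshold for unweighted `glasso` is $\rho=1/2$. The best product weights raise it only to $1/2+O(D^{-2})$, whatever the degree distribution. In contrast, suitable sum weights recover the tree for every $\rho<1$.

## 6. Conclusions

The minimum, the product and the sum of node scores recover different families of networks. Products and sums each do strictly better than minima, and neither dominates the other. An induced cycle of length at least four places a graph outside all three families.

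The results have three limitations. First, the scores (5) use the levels of the nodes, as in the known-hubs setting of [14], and we do not estimate these levels in high dimensions. Second, when $G$ strictly contains a forbidden graph, Theorem 2 rules out continuous rules on $G$ and arbitrary rules on the subgraph. It does not decide whether a discontinuous rule could succeed on $G$ itself. Third, Theorem 3 leaves the boundary case $\kappa_*=1$ open.

## Appendix

We use two standard facts. By Bernstein's inequality and a union bound, there are absolute constants such that

$$P\big(\max_{i,j}|r_{ij}-\sigma_{ij}|>x\big)\le Cp^2e^{-cnx^2},\qquad 0<x\le1. \tag{6}$$

If $\Sigma$ is Markov with respect to $G$ and $N$ separates $i$ from $j$, then [12]

$$\Sigma_{ij}=\Sigma_{iN}\Sigma_{NN}^{-1}\Sigma_{Nj}. \tag{7}$$

Call positive symmetric numbers $m_{ij}$ *contracting*, with constants $\kappa\in(0,1)$ and $t_0>0$, if the following holds. For every $0<t\le t_0$ and every correlation matrix $\Sigma_0+\Delta$ that is Markov with respect to $G$,

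$$|\Delta_e|\le tm_e\ \text{ for all }e\quad\Longrightarrow\quad|\Delta_f|\le\kappa tm_f\ \text{ for all }f.$$

The first lemma is a form of the primal-dual witness argument of [17].

**Lemma 1.** *Let $m$ be contracting, $\eta=(1-\kappa)/4$ and $\lambda\le t_0/2$. Suppose that $w_e\le(1+\eta)\lambda m_e$ for all $e$, that $w_f\ge(1-\eta)\lambda m_f$ for all $f$, and that $\max|r_{ij}-\sigma_{ij}|\le\eta\lambda\min m_{ij}$. Then $\widehat G_n\subseteq G$ and $|\hat\sigma_e-\sigma_e|\le2\lambda m_e$.*

**Proof.** Maximize (2) over matrices that vanish on the non-edges, and let $\check\Sigma$ be the inverse of the maximizer. It satisfies (3) on the diagonal and on the edges, so $|\check\sigma_e-\sigma_e|\le(1+2\eta)\lambda m_e$. By contraction,

$$|\check\sigma_f-r_f|\le\{\kappa(1+2\eta)+\eta\}\lambda m_f\le(1-\eta)\lambda m_f\le w_f.$$

Thus (3) holds everywhere, and the restricted maximizer is $\widehat\Theta_n$. ∎

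**Proof of Theorem 1.** Put $m_{ij}=M_q(a_i,a_j)$, so that $\tau\le m_{ij}\le B^h$. We show that $m$ is contracting. Take $t_0\le\tau/(2hB^h)$. Along the segment from $\Sigma_0$ to $\Sigma_0+\Delta$, all clique submatrices then have smallest eigenvalue at least $\tau/2$.

*The case $q\le0$.* Here $C'$ denotes constants depending only on $(q,h,\tau)$. Let $ij$ be a non-edge, and consider the step at which $i$ and $j$ first belong to the same graph. Let $A$ be the set of nodes joined to that graph in later steps. Each later node is joined to all of that graph or to none of it. The set $A$ is a clique, and its nodes have level less than $|A|$. In an (H) step, the nodes of $K$ have level $|A|$, and those of $G_*$ and $G_k$ have larger levels. Up to exchanging $i$ and $j$, there are three cases.

1. The step is (U), and we put $N=A$. Or it is (H) with $i\in G_k$ and $j\in G_*$, and we put $N=A\cup\{k\}$.
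2. The step is (H) with $i\in G_k$ and $j\in K\setminus\{k\}$, and we put $N=A\cup\{k\}$.
3. The step is (H) with $i\in G_k$, $j\in G_l$ and $l\ne k$, and we put $N=A\cup\{k\}$ and $N'=A\cup\{l\}$.

Only case 1 occurs when $q<0$. In cases 1 and 2, formula (7) applies. In case 3, applying it twice gives

$$\Sigma_{ij}=\Sigma_{iN}\Sigma_{NN}^{-1}\Sigma_{NN'}\Sigma_{N'N'}^{-1}\Sigma_{N'j}.$$

In each case $\Sigma_{ij}$ is a function of at most $C'$ edge entries, with first and second derivatives bounded by $C'$ along the segment.

In cases 1 and 3, all separator nodes have lower level than both $i$ and $j$. Every edge involved therefore satisfies

$$m_e\le C'B^{-1/2}m_{ij}. \tag{8}$$

For $q=0$ this follows from $\tau\le\omega_x\le1$. For $q<0$ it follows from $\min(x,y)\le M_q(x,y)\le2^{-1/q}\min(x,y)$.

In case 2, the nodes of $A$ have lower level than $j$, and $\ell(k)=\ell(j)<\ell(i)$. Hence (8) holds for every edge involved except $ik$. At $\Sigma_0$, the derivative with respect to that entry is

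$$(\Sigma_{NN}^{-1}\Sigma_{Nj})_k=\rho_{jk\mid A}\sqrt{\omega_j/\omega_k},$$

where $\rho_{jk\mid A}$ is the partial correlation. Also $m_{ik}=m_{ij}\sqrt{\omega_k/\omega_j}$. The conditional covariance matrix of $(X_j,X_k)$ given $X_A$ has diagonal at most $1$ and smallest eigenvalue at least $\tau$, so $|\rho_{jk\mid A}|\le1-\tau$.

In all three cases, Taylor's theorem gives

$$|\Delta_{ij}|\le(1-\tau+C'B^{-1/2}+C'B^ht)\,tm_{ij}.$$

Taking $B$ large and then $t_0$ small gives contraction with $\kappa=1-\tau/4$.

*The case $0<q\le1$.* Entries between different components vanish. Let $i,j$ be non-adjacent nodes of one component, and let $P$ be the shortest path between them. Each interior node of $P$ separates the earlier nodes from the later ones. By (7), $\Sigma_{ij}$ is the product of the edge entries along $P$. These have absolute value at most $1-\tau/2$, and there are at least two of them. Hence

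$$|\Delta_{ij}|\le(1-\tau/2)\,t\sum_{e\in P}m_e.$$

Each block has one node nearest the root, and its other nodes are one level deeper. A node is one of these deeper nodes in at most one block. Consecutive edges of $P$ lie in different blocks, so every interior node of $P$ has a deeper neighbour on $P$. The levels along $P$ therefore decrease strictly, stay constant for at most one edge, and then increase strictly. Any of these three parts may be absent.

An edge with a deeper endpoint $x$ has $2^{1/q}m_e=(1+B^{-q})^{1/q}a_x$. An edge of constant level has $m_e\le\max(a_i,a_j)/B$. Summing two geometric series,

$$2^{1/q}\sum_{e\in P}m_e\le\Big\{\frac{(1+B^{-q})^{1/q}}{1-1/B}+\frac{2^{1/q}}B\Big\}(a_i+a_j).$$

Since $q\le1$, we have $a_i+a_j\le2^{1/q}m_{ij}$. The term in braces tends to $1$ as $B\to\infty$, so for large $B$ we again have contraction with $\kappa=1-\tau/4$.

*Conclusion.* Lemma 1 and (6) give $\widehat G_n\subseteq G$ and $\max_e|\hat\sigma_e-\sigma_e|\le2B^h\lambda$ with the stated probability. Order the nodes by level. In both constructions, the earlier neighbours $N_x$ of a node $x$ form a clique. With $F_x=N_x\cup\{x\}$, every Markov matrix satisfies [12]

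$$\Sigma^{-1}=\sum_x\big\{[\Sigma_{F_xF_x}^{-1}]-[\Sigma_{N_xN_x}^{-1}]\big\},$$

where brackets denote padding with zeros. At most $2+d_{ij}$ summands contribute to the entry $(i,j)$, and each is Lipschitz along the segment. This proves the error bound. ∎

For the negative results we use the completion map of covariance selection [6]. Near $\Sigma_0$, the non-edge entries of a Markov correlation matrix are smooth functions $\Phi_f$ of its edge entries $x=(x_e)$. To see this, differentiate the equations $(\Sigma^{-1})_f=0$ in a symmetric direction $U$. This gives

$$(\Theta_0U\Theta_0)_f=0\ \text{ for all }f,\qquad \operatorname{diag}U=0. \tag{9}$$

If $U$ also vanishes on the edges, then $\operatorname{tr}(U\Theta_0U\Theta_0)=0$, so $U=0$. The implicit function theorem therefore applies, and (9) determines the Jacobian $J_{fe}=\partial\Phi_f/\partial x_e$ through $U_f=\sum_eJ_{fe}U_e$. Put

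$$c_{fe}=-J_{fe}\operatorname{sign}\theta_e.$$

The next lemma adapts the usual proof that irrepresentability is necessary [15, 19] to random weights.

**Lemma 2.** *Suppose that a sequence of positive random weights recovers the model. Then there are random numbers $\bar c_{fe}\to c_{fe}$ in probability, equal to zero when $\Phi_f$ does not depend on $x_e$, such that*

$$\liminf_{n\to\infty}P\Big(w_f\ge\sum_e\bar c_{fe}w_e\ \text{ for all }f\Big)>0.$$

**Proof.** Let $r_E$ and $\hat\sigma_E$ be the vectors of edge entries. With probability tending to one, $\widehat\Theta_n$ has the correct graph and signs, and both vectors lie in a ball on which $\Phi$ is defined. Let $\bar J$ be the average Jacobian along the segment between them. Put $\bar c_{fe}=-\bar J_{fe}\operatorname{sign}\theta_e$ and $Z_f=r_f-\Phi_f(r_E)$. By (3),

$$w_f\ge r_f-\Phi_f(\hat\sigma_E)=Z_f+\sum_e\bar c_{fe}w_e.$$

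The map $S_n\mapsto Z$ vanishes at $\Sigma_0$. Its derivative there is surjective, as one sees by varying only the non-edge entries. Hence $\sqrt nZ$ has a non-degenerate centred Gaussian limit, and $P(Z_f>0\text{ for all }f)$ has a positive limit. ∎

**Lemma 3.** *For every $H\in\mathcal F_q$ there are a model with graph $H$, a set $F$ of non-edges and $\delta\in(0,1)$ with the following properties.*

*(i) If $f\in F$ and $\Phi_f$ depends on $x_e$, then $c_{fe}>0$.*

*(ii) No positive scores satisfy, with $m_{ij}=M_q(a_i,a_j)$,*

$$m_f\ge(1-\delta)\sum_ec_{fe}m_e\quad\text{for all }f\in F. \tag{10}$$

**Proof.** Suppose that a clique $N$ of common neighbours separates $i$ from $j$. Let $\beta^i$ and $\beta^j$ be the regression coefficients of $X_i$ and $X_j$ on $X_N$. By (7), $\Phi_{ij}$ depends only on edges within $N\cup\{i,j\}$. For distinct $k,l\in N$,

$$J_{ij,ik}=\beta^j_k,\qquad J_{ij,jk}=\beta^i_k,\qquad J_{ij,kl}=-(\beta^i_k\beta^j_l+\beta^i_l\beta^j_k). \tag{11}$$

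This verifies (i) in the first four constructions below. In them, "noise" means an independent Gaussian variable that makes the total variance one. In each case $\delta$ is taken small enough.

*Paths.* Give every edge the correlation $\rho>0$, and let $F$ consist of the pairs at distance two. With $\rho'=(1-\delta)\rho$, (10) reads

$$m_{i-1,i+1}\ge\rho'(m_{i-1,i}+m_{i,i+1}).$$

For $P_4$ and $q<0$, assume by symmetry that $a_2\ge a_3$. Then $m_{12}\ge m_{13}$ and $m_{23}\ge a_3\ge2^{1/q}m_{13}$. This forces $\rho'(1+2^{1/q})\le1$, which fails for $\rho'$ near $1$.

For $P_5$ and $q=0$, put $b_i=a_i^{-1/2}$. The inequalities become $b_i\ge\rho'(b_{i-1}+b_{i+1})$ for $i=2,3,4$. They imply $b_3\ge2\rho'^2b_3$, which again fails for $\rho'$ near $1$.

*Diamond.* Let $\sigma_{12}=-s<0$. Let each of $X_3$ and $X_4$ be $\beta_1X_1+\beta_2X_2$ plus noise, where $\beta_1,\beta_2>0$ and $\beta_1^2+\beta_2^2-2s\beta_1\beta_2<1$. Then $\theta_{12}>0$, and the other four edge entries of $\Theta_0$ are negative. Take $F=\{34\}$. By (11),

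$$c_{34,3k}=c_{34,4k}=\beta_k\quad(k=1,2),\qquad c_{34,12}=2\beta_1\beta_2.$$

For $q>0$, take $\beta_1=\beta_2=2^{1/q}$ and $s$ near $1$. Since $M_q(x,y)\ge2^{-1/q}x$, the sum in (10) is at least $2(a_3+a_4)\ge2m_{34}$, a contradiction.

*Kite.* In the diamond take $s=0.9$, $\beta_1=2$ and $\beta_2=1.5$. The explained variance is $0.85$, and $\sigma_{13}=0.65$. Let $X_5$ be $X_3/2$ plus noise, and take $F=\{34,15\}$. We have $c_{15,35}=0.65$ and $c_{15,13}=0.5$. With $u_i=\sqrt{a_i}$, (10) gives

$$u_3\ge2(1-\delta)u_1,\qquad u_1\ge0.65(1-\delta)u_3,$$

which are incompatible.

*Sun.* Let $X_1,X_2,X_3$ have pairwise correlations $-2/5$. For $k=1,2,3$, let $X_{k'}$ be minus half the sum of the other two, plus noise. All edge entries of $\Theta_0$ are positive. Take $F=\{11',22',33'\}$. For the pair $33'$ we have $N=\{1,2\}$, $\beta^3=(-2/3,-2/3)$ and $\beta^{3'}=(-1/2,-1/2)$. Thus (10) gives $u_3\ge\frac23(1-\delta)(u_1+u_2)$. Adding this to its two cyclic analogues yields $1\ge\frac43(1-\delta)$, a contradiction.

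*Cycles.* Let $L$ be the Laplacian of $C_k$, $k\ge4$, and take $\Theta_0$ proportional to $L+\varepsilon I$. Then $c_{fe}=J_{fe}$. The system (9) remains uniquely solvable at $\varepsilon=0$. Indeed, $\operatorname{tr}(ULUL)=0$ forces $y^\top Uy=0$ whenever the coordinates of $y$ sum to zero. Together with $\operatorname{diag}U=0$, this gives $U=0$. Hence $J$ is continuous at $\varepsilon=0$.

At $\varepsilon=0$, the solution that equals $1$ on the edge $\{1,k\}$ and $0$ on the other edges is

$$U_{ij}=\frac{(i-j)^2-|i-j|}{(k-1)(k-2)},\qquad1\le i,j\le k.$$

To check this, write $L=L'+zz^\top$, where $L'$ is the Laplacian of the path and $z=(-1,0,\dots,0,1)^\top$. The matrices $U_1=(|i-j|)$ and $U_2=((i-j)^2)$ satisfy

$$L'U_1L'=-2L',\qquad L'U_1z=-2z,\qquad LU_2L=-2k^2zz^\top.$$

So $LUL$ is a linear combination of $L'$ and $zz^\top$, and it vanishes on the non-edges.

Let $F$ consist of the pairs $f_i=\{i-1,i+1\}$, and put $e_i=\{i,i+1\}$, with indices modulo $k$. At $\varepsilon=0$, the coefficient $J_{f_ie}$ is $(k-3)/(k-1)$ for the two edges at $i$, and $2/\{(k-1)(k-2)\}$ for each other edge. The total is $2(k-2)/(k-1)>1$. For small $\varepsilon>0$, the matrix $\Gamma=(c_{f_ie_j})$ is therefore positive and circulant, with row sum $\gamma>1$.

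Extend $M_q$ to positive vectors of length $k$. For $q\le1$ it is non-decreasing, symmetric, homogeneous and concave. Since $\Gamma/\gamma$ is a convex combination of cyclic shifts, $M_q(\Gamma y)\ge\gamma M_q(y)$. The vectors $(m_{f_i})$ and $(m_{e_i})$ both have power mean $M_q(a)$. Thus (10) implies $M_q(a)\ge(1-\delta)\gamma M_q(a)$, a contradiction. ∎

**Lemma 4.** *A graph with no induced subgraph in $\mathcal F_q$ belongs to $\mathcal G_q$.*

**Proof.** For $q>0$, this is the known fact that chordal graphs without an induced diamond are block graphs [2]. For $q<0$, it follows by induction from Wolk's theorem [18]: a connected graph with no induced $P_4$ or $C_4$ has a node adjacent to all others.

Let $q=0$. By induction, we may assume that $G$ is connected and that no node is adjacent to all others. A connected graph with no induced $P_5$ or $C_5$ has a dominating clique [1], that is, a clique in which every other node has a neighbour. Let $K$ be a minimal one, so $|K|\ge2$. Let $V_k$ be the set of nodes outside $K$ whose only neighbour in $K$ is $k$. Each $V_k$ is non-empty by minimality. There are no edges between different sets $V_k$, since such an edge would create an induced $C_4$.

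Suppose that $z\notin K$ is adjacent to two nodes $k,l\in K$ but not to $j\in K$. Take $x\in V_j$. If $x$ and $z$ are adjacent, then $z,k,j,x$ induce $C_4$. Otherwise $z,k,l,j,x$ induce a kite. Hence every node outside $K$ and the sets $V_k$ is adjacent to all of $K$. Call the set of these nodes $V_*$.

Suppose that $z\in V_*$ is adjacent to $x\in V_k$. For $l\ne k$ and $y\in V_l$, the nodes $x,z,k,l,y$ induce a kite unless $z$ is adjacent to $y$. Exchanging the roles of $k$ and $l$, we find that $z$ is adjacent to every node of every $V_j$.

Fix such $x$ and $y$. By assumption, $z$ has a non-neighbour $z'$, which must lie in $V_*$. By the preceding paragraph, $z'$ is adjacent to both $x$ and $y$ or to neither. In the first case $z,x,z',y$ induce $C_4$. In the second, $k,l,z,x,y,z'$ induce a sun. Both are excluded.

Thus there are no edges between $V_*$ and the sets $V_k$. The graph arises from operation (H), and its parts are hub hierarchies by induction. ∎

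**Proof of Theorem 2.** Lemma 4 gives (b) ⇒ (a).

*(a) ⇒ (c).* Fix the levels and take $h=p$. The threshold $B_0$ can be taken non-increasing in $\tau$, so it has a continuous majorant $B(\tau)$. Define $a(\Sigma)$ by (5), computed from $\Sigma$ with $B=B(\phi_{\min}(\Sigma))$. This map is continuous, so $a(R_n)\to a(\Sigma_0)$ in probability. Theorem 1 gives recovery with $\lambda_n=n^{-1/4}$.

*(c) ⇒ (b).* Suppose that $G$ contains an induced $H\in\mathcal F_q$, and let $\Theta_H$ be the precision matrix from Lemma 3. Add $\varepsilon>0$ to the entries of $\Theta_H\oplus I$ on all edges of $G$ outside $H$, and standardize. For small $\varepsilon$ this is a model with graph $G$. Apply Lemma 2, divide by $\lambda_n$ and let $n\to\infty$. We obtain

$$m^\varepsilon_f\ge\sum_ec^\varepsilon_{fe}m^\varepsilon_e,$$

where $m^\varepsilon$ is computed from the value of the rule at this model.

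As $\varepsilon\to0$, the scores have positive limits by continuity. The Jacobian also converges, because (9) is non-singular for every positive definite matrix. At $\varepsilon=0$, the equations (9) for the non-edges of $H$ involve only entries within $H$. Hence, for $f\in F$, the coefficient $c^\varepsilon_{fe}$ tends to that of the model on $H$ if $e$ lies in $H$, and to zero otherwise. The limiting scores satisfy (10), a contradiction.

*(b) ⇒ (d).* Property (b) passes to induced subgraphs, and it implies (c) for each of them.

*(d) ⇒ (b).* Suppose that some scores recover a model from Lemma 3. By (i), with probability tending to one, $\bar c_{fe}\ge(1-\delta)c_{fe}$ for all $f\in F$ and all $e$. By Lemma 2, the scores then satisfy (10) with positive probability for large $n$. This contradicts (ii). ∎

**Proof of Theorem 3.** By changing the signs of variables, we may assume that all edge correlations are positive. On a tree, $\Phi_f$ is the product of the edge entries along the path joining the ends of $f$, and $\theta_e=-\sigma_e/(1-\sigma_e^2)$; see [8].

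*Necessity.* For a path $i-j-k$, the only non-zero coefficients are $c_{ik,ij}=\sigma_{jk}$ and $c_{ik,jk}=\sigma_{ij}$. Suppose that random product weights with scores $\hat b$ recover the model. For every $\delta\in(0,1)$, Lemma 2 gives $(1-\delta)\kappa(\hat b)\le1$ with probability bounded away from zero. This proves the negative part of (a).

For every positive $b$ and every path $P$ without leaves, $T_Pb_P\le\kappa(b)b_P$ entrywise. Hence $\kappa(b)\ge\kappa_*$, which proves the negative part of (b).

*Sufficiency.* Let $\kappa(b)<1$ and $m_{ij}=1/(b_ib_j)$. Choose $t_0$ so small that replacing each $\sigma_e$ by $\bar\sigma_e=\sigma_e+t_0m_e$ changes $\kappa(b)$ to some $\kappa<1$. For a path $v_0,\dots,v_g$ with $g\ge2$, put

$$x_s=\bar\sigma_{v_{s-1}v_s}\frac{b_{v_{s-1}}}{b_{v_s}},\qquad y_s=\bar\sigma_{v_sv_{s+1}}\frac{b_{v_{s+1}}}{b_{v_s}},\qquad 1\le s<g.$$

Then $x_s+y_s\le\kappa$. If $|\Delta_e|\le tm_e$ for all $e$, with $t\le t_0$, telescoping the product along the path gives

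$$\frac{|\Delta_{v_0v_g}|}{tm_{v_0v_g}}\le\sum_{s=1}^gx_1\cdots x_{s-1}\,y_s\cdots y_{g-1}\le\prod_{s=1}^{g-1}(x_s+y_s)\le\kappa.$$

Thus $m$ is contracting. Lemma 1 and (6) prove the positive part of (a).

*The infimum.* We use policy improvement [10]. A selection $\pi$ chooses two neighbours of each non-leaf node. Let $T^\pi$ have the entries $\sigma_{ji}$ in row $j$ at the chosen neighbours $i$, and zeros elsewhere.

In a tree, a strongly connected component of the directed graph of $T^\pi$ must use each of its edges in both directions. Since out-degrees are at most two, and zero at leaves, every component with more than one node is a path without leaves. The spectral radius of $T^\pi$ is therefore at most $\kappa_*$.

Fix $\kappa>\kappa_*$. The matrix $(\kappa I-T^\pi)^{-1}$ is non-negative with positive diagonal, so $b^\pi=(\kappa I-T^\pi)^{-1}\mathbf 1$ is positive. Choose $\pi$ to maximize the sum of its coordinates. Suppose that changing one row of $\pi$ gives a selection $\pi'$ that strictly increases that coordinate of $T^\pi b^\pi$. Then

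$$b^{\pi'}-b^\pi=(\kappa I-T^{\pi'})^{-1}(T^{\pi'}-T^\pi)b^\pi$$

is non-negative and non-zero, contrary to the choice of $\pi$. Hence $\pi$ attains the maximum in every row. As $T^\pi b^\pi=\kappa b^\pi-\mathbf 1$, we get $\kappa(b^\pi)<\kappa$. ∎

**Proof of Proposition 1.** By the preceding proof, $m\equiv1$ is contracting with $t_0=(1-2\rho)/4$ and $\kappa=\rho+1/2$. Suppose that $\max_ew_e\le\min_fw_f$. We can then choose $\lambda$ so that $\lambda_0=\min(t_0/2,\rho/4)$ lies between these two numbers. If $n\gg\log p$, Lemma 1 and (6) give $\widehat G_n\subseteq G$ and $\hat\sigma_e\ge\rho/2$, outside an event of vanishing probability. A missing edge of a tree would have $\hat\sigma_e=0$, so $\widehat G_n=G$. This proves (a). For the other positive statements, it suffices to verify the ordering of the weights.

Assume from now on that $n\gg p\log p$. We have $\theta_{00}\asymp d$, all other diagonal entries are of order one, and $|\theta_e|=\rho/(1-\rho^2)$. Let $I=\{i,j\}$, $\Psi=(\Theta_0)_{II}$ and $\nu=n-p+2$. By the distribution of submatrices of an inverse Wishart matrix [16, Section 3.2],

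$$(S_n^{-1})_{II}=\frac n\nu\,\Psi^{1/2}V^{-1}\Psi^{1/2},$$

where $\nu V$ is a standard $2\times2$ Wishart matrix with $\nu$ degrees of freedom. The diagonal of $S_n$ tends to one uniformly. Bernstein's inequality and a union bound therefore give, uniformly in $i\ne j$,

$$|\tilde\theta_{ij}-\theta_{ij}|\le o_p(1)|\theta_{ij}|+O_p(1)\sqrt{\theta_{ii}\theta_{jj}(\log p)/n}. \tag{12}$$

The right side is $o_p(1)$, which proves (b). It also follows that $\tilde\mu_0\asymp d$ with probability tending to one, that all row sums are bounded away from zero, and that

$$\max_{i\ne0}\tilde\mu_i=O_p\big(1+d\sqrt{(\log p)/n}\big).$$

If $n\gg p^3\log p$, the quantity $|\tilde\theta_{ij}|\tilde\mu_i\tilde\mu_j$ is bounded away from zero on the edges. On the non-edges it is uniformly $O_p(\sqrt{d^3(\log p)/n})=o_p(1)$. This proves the first part of (c).

Now let $n\ll p^3$, and fix a leg $0-j-k$. Since $\theta_{0k}=0$, the matrix $\Psi$ for this pair is diagonal. Also $\sqrt\nu\,(V^{-1})_{12}$ is asymptotically standard normal. Therefore $|\tilde\theta_{0k}|^{-1}=O_p(\sqrt{n/d})$. The following ratios do not depend on $\lambda$:

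$$\frac{w_{0k}}{w_{jk}}=\frac{|\tilde\theta_{jk}|\tilde\mu_j}{|\tilde\theta_{0k}|\tilde\mu_0}=O_p\Big(\sqrt{\frac n{d^3}}+\sqrt{\frac{\log p}d}\Big)=o_p(1),\qquad \frac{w_{0j}}{w_{jk}}=\frac{|\tilde\theta_{jk}|\tilde\mu_k}{|\tilde\theta_{0j}|\tilde\mu_0}=o_p(1). \tag{13}$$

Suppose that $\widehat G_n=G$ for some $\lambda$. On a tree, $\hat\theta_e$ and $\hat\sigma_e$ have opposite signs. With probability tending to one all $r_e$ are positive, and (3) then forces $\hat\sigma_e=r_e-w_e>0$. In particular $w_{jk}<1$, so $w_{0j}=o_p(1)$ by (13). Put $Z=r_{0k}-r_{0j}r_{jk}$. Since $\hat\sigma_{0k}=\hat\sigma_{0j}\hat\sigma_{jk}$, (3) gives

$$w_{0k}\ge Z+w_{0j}r_{jk}+(r_{0j}-w_{0j})w_{jk}.$$

If $Z\ge0$, then $w_{0k}/w_{jk}\ge\rho-o_p(1)$, contrary to (13). Hence $P(\mathcal E,\ Z\ge0)\to0$ for each fixed leg.

Let $x_i\in\mathbb R^n$ be the data for node $i$, and write $x_k=\rho x_j+\xi_k$. The sign of $Z$ is that of $x_0^\top Q_j\xi_k$, where $Q_j$ projects onto the orthogonal complement of $x_j$. Given the data at the hub and its neighbours, these signs are independent and uniform across legs. Using any fixed number $g$ of legs gives $\limsup P(\mathcal E)\le2^{-g}$. As $g$ is arbitrary, $P(\mathcal E)\to0$. ∎
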